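# ON ARROW ERASURE IN FACTORIZATIONS OVER ARBITRARY DIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

Matúš and Strohmeier proved that a distribution which factorizes over a binary circuit also factorizes over a path in it, and asked which graphs admit such an arrow erasure. We answer this for the recursive and the consistent factorization, allowing any finite state spaces with at least two elements. For these two kinds and for the projective one, we also find all graphs in which every cycle can be broken. For the marginal factorization the erasure is decided over circuits. An example on four vertices shows that the marginal factorization does not imply the recursive one.

## 1. INTRODUCTION

Over an acyclic graph, a product of Markov kernels is always a probability distribution. Over a graph with cycles, total mass one is a constraint, and it may force some arrow to be superfluous. Matúš and Strohmeier [10] discovered this phenomenon and named it *arrow erasure*. They introduced the recursive, projective, consistent and marginal factorizations. Their main result, Theorem 4.3, gives the erasure over circuits with binary state spaces. They left open the description of all graphs admitting it, under binarity and for a fixed kind of factorization.

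Later work has treated marginal factorizations over circuits [4], semantics of cyclic Bayesian networks [1], normalization of products of kernels in functional models [5], and entropy inequalities for cyclic structures [11]. Removable arrows in linear Gaussian models are studied in [6]. We know of no extension of the erasure theorem beyond [10].

The main result here is Theorem 5.1. It characterizes the erasure for the recursive and the consistent factorization over all graphs, for all finite state spaces with at least two elements. In the recursive case only the *core* matters, that is, the cycles together with their ancestors. Either the core is a binary circuit, or it is decomposable and contains an arrow dominated by its opposite. The consistent case requires one more condition on the parent sets. The theorem also says when all cycles can be broken, and this part covers the projective factorization too.

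Most of the work is in Section 4, where we construct distributions that need all the arrows at once. Two other questions of [10] are answered in Proposition 5.3 and Example 5.4.

## 2. BASIC OBSERVATIONS

Let $G=(V,E)$ be a finite directed graph without loops; opposite arrows are allowed. We write $pa(v)$ for the set of parents of $v$, and $cl(v)=v\cup pa(v)$. Cycles are directed and have length at least two. On a given cycle, $v^-$ and $v^+$ are the predecessor and the successor of $v$. A *subgraph* arises by deleting arrows, and $G[S]$ is the graph induced on $S\subset V$.

Every vertex has a finite state space $X_v\supset\{0,1\}$. We put $X_A=\prod_{v\in A}X_v$ and $X=X_V$. Projections are denoted by $x_A$ and marginals by $Q^A$. Let $\chi_v(x)$ be $1$ if $x_v=1$, $-1$ if $x_v=0$, and $0$ otherwise, and let $\chi_T=\prod_{v\in T}\chi_v$.

A *context* of $v$ is an element of $X_{pa(v)}$. A *subkernel* of $v$ is a nonnegative function $\psi_v(x_v|x_{pa(v)})$ whose sum over $x_v$ is at most one in every context. It is a *kernel* if all these sums equal one. A distribution $Q$ *charges* a context if $Q^{pa(v)}$ is positive there. Conditional probabilities in uncharged contexts are taken to be $0$. We set
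$$Q_G(x)=\prod_{v\in V}Q(x_v|x_{pa(v)}),\qquad Z(Q)=\sum_{x\in X}Q_G(x).$$

**Definition 2.1** ([10]). A probability distribution $P$ on $X$ factorizes over $G$

- *recursively* (RF) if it is a product of kernels, one for each vertex;
- *projectively* (PF) if $P=\prod_v Q_v/Q_v^{pa(v)}$, with $0/0=0$, for distributions $Q_v$ on $X_{cl(v)}$ such that $Q_u$ and $Q_v$ have the same marginal on $pa(u)\cap cl(v)$ for all $u,v$;
- *consistently* (CF) if $P=Q_G$ for some distribution $Q$ on $X$;
- *marginally* (MF) if $P=P_G$.

Clearly MF $\Rightarrow$ CF $\Rightarrow$ PF. Two results of [10] will be used.

**(A)** [10, Lemma 2.2] Over an acyclic graph the four kinds coincide.

**(B)** [10, Theorem 4.3] If a product of kernels over a circuit with binary state spaces is a probability distribution, then one of the kernels does not depend on its context.

**Definition 2.2.** Fix the state spaces and a kind of factorization. The graph $G$ *admits the erasure* if every distribution that factorizes over $G$ factorizes, in the same sense, over a strict subgraph. It *admits cycle breaking* if every such distribution factorizes over an acyclic subgraph. In both cases the subgraph may depend on the distribution.

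Let $M(G)\subset\mathbb R^X$ be the compact set of all products of subkernels over $G$. It contains the factorizable distributions of all four kinds. A *witness* is a probability distribution lying in none of the sets $M(G-e)$, $e\in E$. A witness that factorizes over $G$ in some sense excludes the erasure in that sense.

If the state spaces are enlarged and a distribution is extended by zeros, it remains RF, CF or MF, and it remains outside $M(G-e)$. So witnesses may be constructed on smaller state spaces.

Subkernels *agree with* $Q$ if they equal the conditional distributions of $Q$ in all charged contexts. An arrow $(u,v)$ is *$Q$-active* if two charged contexts of $v$ differ only at $u$ and give different conditional distributions of $v$. The next lemma rests on the nonnegativity of the I-divergence, as does [10, Lemma 2.3].

**Lemma 2.3.** Let $\prod_v\psi_v=\prod_v\varphi_v$ for two families of subkernels over $G$. If the first family agrees with $Q$, so does the second. In particular, the product is then outside $M(G-e)$ for every $Q$-active arrow $e$.

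*Proof.* The product is positive on the support of $Q$. Taking logarithms and integrating against $Q$ gives
$$\sum_v\sum_{x_{pa(v)}}Q^{pa(v)}(x_{pa(v)})\sum_{x_v}Q(x_v|x_{pa(v)})\log\frac{Q(x_v|x_{pa(v)})}{\varphi_v(x_v|x_{pa(v)})}=0 .$$
In a charged context the inner sum is nonnegative, and it vanishes only if $\varphi_v$ equals the conditional distribution. □

Thus $Q_G$ is a CF witness whenever $Z(Q)=1$ and all arrows are $Q$-active. If $Q$ is positive, this witness is also RF.

We need several graph notions. Two vertices are *adjacent* if an arrow joins them. This defines the undirected *skeleton*, whose complete sets are called *cliques*. An *immorality at* $c$ is a pair of nonadjacent parents of $c$. An arrow is *one-way* if its opposite is absent, and a cycle is one-way if all its arrows are. A *head* of a set $S$ is a vertex $v\in S$ with $S\subset cl(v)$. Counting heads gives the characteristic imset of [7], extended to cyclic graphs in [9].

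**Definition 2.4.**

- The *core* of $G$ is the graph induced on the vertices that lie on a cycle or have a directed path to one.
- $G$ is *shielded* if every nonempty subset of every parent set has a head.
- $G$ is *decomposable* if it has no immorality, its skeleton is chordal, and every nonempty clique has a head.
- An arrow $(u,v)$ is *dominated* if $cl(v)\subset cl(u)$.

A shielded graph has no immorality. The opposite of a dominated arrow is present, so dominated arrows lie in the core. Decomposability is inherited by induced graphs.

A *circuit* is a graph consisting of a single cycle. It is *binary* if all its state spaces have two elements. An *anticircuit* has at least four cyclically ordered vertices and all arrows except the arrows $(v^+,v)$. The *diamond* is the circuit $1\to2\to3\to4\to1$ with the two extra arrows $(1,3)$ and $(3,1)$. It has no dominated arrow.

**Lemma 2.5.** Let $G$ have no immorality. Then $G$ is decomposable if and only if it has no induced anticircuit and no induced circuit of length at least three. If $G$ is decomposable and has a one-way cycle, then it has an induced diamond.

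*Proof.* Each of the excluded graphs is a clique without a head or has a nonchordal skeleton.

Conversely, consider a chordless closed path of length at least four in the skeleton. Every vertex has at most one parent on it, so it induces a circuit. Next, in a clique without a head, a one-way arrow of the clique leaves every vertex, so the clique contains a one-way cycle. All chords of a shortest one-way cycle carry both arrows. Hence a shortest one in the clique induces a circuit of length three or an anticircuit.

Finally, let $G$ be decomposable and let $S$ be a shortest one-way cycle. The set $S$ has no head, so it is not a clique. Hence $|S|\ge4$, and $S$ has a chord $\{i,j\}$. Both $j$ and $i^-$ are parents of $i$, so they are adjacent. If $|S|\ge5$, replacing endpoints by their predecessors leads from one chord to every nonconsecutive pair, through nonconsecutive pairs only. Then $S$ would be a clique. Thus $|S|=4$ and there is exactly one chord. □

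## 3. FACTORIZATIONS OVER DECOMPOSABLE GRAPHS

Every nonempty chordal graph has a *simplicial* vertex, one whose neighbours form a clique [3]. By successive removal of such vertices, it is the skeleton of an acyclic graph without immoralities.

If $G$ has no immorality, the sets $cl(v)$ are cliques. A distribution that factorizes over $G$ in any sense is then a product of nonnegative functions on cliques. The following converse is classical for acyclic graphs. The reordering of kernels in its proof is the idea behind the covered arrow reversals of [2].

**Lemma 3.1.** If $G$ is decomposable, then every probability distribution that is a product of nonnegative functions on cliques is RF over $G$.

*Proof.* We use induction on $|V|$, the case of one vertex being trivial. Let $s$ be simplicial, and let $K$ consist of $s$ and its neighbours. Then $P=\kappa(x_s|x_{K-s})P^{V-s}$ for a kernel $\kappa$, and $P^{V-s}$ is again a product of functions on cliques.

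By removing heads one at a time, order $K$ as $k_1,\dots,k_m$ so that $k_j$ is a head of $\{k_1,\dots,k_j\}$. Let $s=k_p$. For $j>p$, the vertex $s$ is a parent of $k_j$, whence $pa(k_j)\subset K$.

Let $G'$ arise from $G[V-s]$ by deleting the arrows $(k_l,k_j)$ with $p<j<l$. This keeps the skeleton and creates no immorality. A clique of $G'$ with a head $k_j$ in $G$, $j>p$, lies in $K$, and its last element is a head in $G'$. Other heads are unaffected. So $G'$ is decomposable, and $P^{V-s}=\prod_v\varphi_v$ with kernels over $G'$.

The function $\kappa\prod_{j>p}\varphi_{k_j}$ is a conditional distribution of $k_p,\dots,k_m$ given $k_1,\dots,k_{p-1}$. The chain rule writes it as a product of kernels of $k_j$ given $k_1,\dots,k_{j-1}$, for $j\ge p$. These are kernels over $G$. □

**Lemma 3.2.** Let $G$ be decomposable and let $e=(u,v)$ be dominated. Every distribution that is RF, respectively CF, over $G$ is RF, respectively CF, over $G-e$.

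*Proof.* The graph $G-e$ has the same skeleton as $G$. A clique that contains $u$ and has the head $v$ in $G$ also has the head $u$. Hence $G-e$ is decomposable, and in both cases $P$ is RF over $G-e$ by Lemma 3.1.

Let $P=Q_G$. By Lemma 2.3, the kernels over $G-e$ agree with $Q$. Thus $Q(x_v|x_{pa(v)})=Q(x_v|x_{pa(v)-u})$ in the charged contexts of $v$. If the context of $v$ at $x$ is uncharged, then $Q^{cl(u)}(x_{cl(u)})=0$, because $pa(v)\subset cl(u)$. The factor of $u$ then vanishes in both $Q_G(x)$ and $Q_{G-e}(x)$. So $P=Q_{G-e}$. □

**Lemma 3.3.** Let the state spaces be binary, and let the core of $G$ be decomposable with no dominated arrow. Then there is a positive $Q$ with $Z(Q)=1$ for which all arrows are active.

*Proof.* Suppose first that $G$ is its own core, and put $n=|V|$. As no arrow is dominated, $w$ is the only head of $cl(w)$.

The sets $cl(w)$ contained in a clique $K$ form a chain. Indeed, the union of $cl(w)$ and $cl(w')$ has a head, lying say in $cl(w)$. This head must be $w$, so $cl(w')\subset cl(w)$.

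For $0<t<1/n$ define
$$Q=2^{-n}\Big(1+t\sum_w\chi_{cl(w)}\Big),\qquad g_w=\frac{1+t\sum_{w':\,cl(w')\subset cl(w)}\chi_{cl(w')}}{1+t\sum_{w':\,cl(w')\subsetneq cl(w)}\chi_{cl(w')}} .$$
Telescoping along the chain gives $Q^K=2^{-|K|}\prod_{w:\,cl(w)\subset K}g_w$ for every clique $K$.

Let $D$ be any graph without immoralities that has the same skeleton as $G$. It follows that $Q_D=2^{-n}\prod_w g_w^{h(w)}$, where $h(w)$ is the number of heads in $D$ of the set $cl_G(w)$. We have $h\equiv1$ both for $D=G$ and for an acyclic $D$. In the latter case $Q_D$ has mass one, so $Z(Q)=1$.

Moreover $Q(x_v|x_{pa(v)})=g_v/2$, and $g_v-1$ has the sign of $\chi_{cl(v)}$. So all arrows are active.

In general, take this $Q$ on the core and multiply it by positive kernels of the other vertices, each depending on all its parents. These vertices can be ordered after the core so that parents come first. Hence the chosen kernels are the conditional distributions of the result, and $Z$ remains one. □

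## 4. CONSTRUCTIONS OF WITNESSES

For $\Omega\subset X$, let $\mathcal Q_\Omega$ be the open simplex of distributions with support $\Omega$. On it, $Z$ is a rational function without poles. Let $B_e\subset\mathcal Q_\Omega$ be the relatively closed set on which the arrow $e$ is not active.

Call $\Omega$ *regular* if, for every $v$, its projection to $X_{cl(v)}$ is the product of $X_v$ and its projection to $X_{pa(v)}$. Suppose this holds, and let $e=(u,v)$. The marginal on $pa(v)$, the conditional distribution of $v$ given $pa(v)$, and that of the remaining vertices given $cl(v)$ are then rational coordinates on $\mathcal Q_\Omega$. They range over a product of open simplices. In these coordinates $B_e$ is cut out by linear equations. Its codimension is positive if two charged contexts differ only at $u$. For $\Omega=X$ the codimension is
$$(|X_u|-1)(|X_v|-1)\,|X_{pa(v)-u}|. \tag{1}$$

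**Lemma 4.1.** Let $\Omega$ be regular, and let $Z-1$ take both signs on a connected open set $U\subset\mathcal Q_\Omega$. Suppose that every arrow $e$ satisfies one of the following:

(a) $B_e$ is disjoint from $U$;

(b) $B_e$ has codimension at least two;

(c) $B_e$ has positive codimension, and $Z$ is not identically one on $B_e$.

Then some $Q\in U$ has $Z(Q)=1$ and makes all arrows active.

*Proof.* In case (c), $Z-1$ is a nonzero rational function on a convex set, so its zero set in $B_e$ has smaller dimension than $B_e$. Hence $Y=U\cap\{Z=1\}\cap\bigcup_eB_e$ is semialgebraic of codimension at least two. Removing a set of codimension at least two from a connected manifold leaves it connected [8, Chapter IV]. So $Z-1$ has a zero in $U-Y$. □

The value $Z>1$ is easy to obtain. Let $x,y\in X$ differ exactly at the vertices of a cycle, and let $Q$ be uniform on $\{x,y\}$. Then $Q_G(x)=Q_G(y)=1$. Each factor of $Q_G$ is nonnegative and lower semicontinuous in $Q$. Therefore
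$$Z>1\ \text{ in a neighbourhood of this two-point distribution.}\tag{2}$$

**Proposition 4.2.** If $G$ has a cycle and is not shielded, then it has a CF witness.

*Proof.* Take binary state spaces. Let $R\subset pa(c)$ be a nonempty set without a head, so that $|R|\ge2$. Let $\Omega$ consist of all $x$ with $x_R\ne(1,\dots,1)$. No $v\in R$ has $R\subset cl(v)$, so $\Omega$ is regular. Every $B_{(u,v)}$ has positive codimension, as is seen from the zero context and the context with a single one at $u$.

Let $p$ be the product distribution with $p^v(1)=1/3$ for all $v$, and put
$$Q=(p^R-3^{-|R|}\chi_R)\,p^{V-R}.$$
This distribution has support $\Omega$, and it has the same marginals as $p$ on all sets not containing $R$. So its conditional distribution of $v$ is $p^v$ in every charged context, and $Q$ lies in every $B_e$. Further, $Q_G$ equals $p$ on $\Omega$. It vanishes outside $\Omega$, where the context of $c$ is uncharged. Thus $Z(Q)=1-3^{-|R|}<1$.

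Let $S$ be a cycle. The two points in (2) can be chosen in $\Omega$: put zeros outside $S$ and, if $R\subset S$, make $x$ nonconstant on $R$. So $Z>1$ somewhere in $\mathcal Q_\Omega$. Lemma 4.1 applies with $U=\mathcal Q_\Omega$. □

**Proposition 4.3.** Let $S\subset V$ induce an anticircuit or a circuit of length at least three. If the core of $G$ is not a binary circuit, then $G$ has a witness that is both CF and RF.

*Proof.* We keep the given state spaces and take $\Omega=X$. Choose $J\subset S$ and sets $T_v$, $v\in J$, as follows.

- For a circuit, $J=S$ and $T_v=\{v^-,v\}$.
- For an anticircuit of odd order, $J=S$ and $T_v=S-v^+$.
- For an anticircuit of even order, fix $w\in S$. Put $J=S-w$, $T_{w^-}=S-\{w,w^+\}$, and $T_v=S-v^+$ for the other $v\in J$.

For $v\in J$, the only one of these sets contained in $cl(v)$ is $T_v$, and it contains $v$. For $v\notin J$, none of them has the head $v$.

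The only nonempty subfamily covering every vertex an even number of times is the whole family. This is clear for a circuit. For an anticircuit it holds because the sets $S-T_v$ partition $S$ into an odd number of blocks.

For $0<\varepsilon<1/|J|$ and $s_v\in[-1,1]$, let
$$Q=|X|^{-1}\Big(1+\varepsilon\sum_{v\in J}s_v\chi_{T_v}\Big).$$
The conditional distribution of $v\in J$ is $|X_v|^{-1}(1+\varepsilon s_v\chi_{T_v})$, and those of the other vertices are uniform. Expanding the product gives
$$Z(Q)=1+\lambda\prod_{v\in J}s_v\qquad\text{with a constant }\lambda>0 .$$

By (1), $B_{(u,v)}$ has codimension at least two unless $pa(v)=\{u\}$ and both state spaces are binary. Call such exceptional arrows *thin*. Let $\Theta$ be the set of thin arrows $(u,v)$ such that every cycle passes through $v$. If $\Theta$ is nonempty, then $S$ induces a circuit and $\Theta$ consists of arrows of this circuit.

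If every vertex of $J$ were entered by an arrow of $\Theta$, the core would be the binary circuit $G[S]$. So some $v_0\in J$ is not. Let $s_{v_0}$ run through $[-1,1]$ and put $s_v=1$ for the other $v$. Along this segment $Z-1$ changes sign and all arrows of $\Theta$ are active. Let $U$ be a connected open neighbourhood of the segment on which they remain active.

If $(u,v)\notin\Theta$ is thin, some cycle avoids $v$. The two-point distribution in (2) for that cycle is a limit of positive distributions under which $v$ is independent of all other vertices. Hence $Z>1$ somewhere on $B_{(u,v)}$. Lemma 4.1 now gives a positive $Q$ with $Z(Q)=1$ and all arrows active. □

The witness of Proposition 4.2 need not be RF, since it loses mass in uncharged contexts. In the next two proofs these contexts receive true kernels, which we use to adjust the total mass.

**Proposition 4.4.** If there is an immorality at a vertex lying on a cycle, then $G$ has an RF witness.

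*Proof.* Take binary state spaces. Let $a,b$ be nonadjacent parents of $c$, and let $c=d_0\to d_1\to\dots\to d_m\to c$ be a shortest cycle through $c$. On this cycle, the only parent of $c$ is $d_m$ and the only parent of $d_m$ is $d_{m-1}$. We may therefore assume that $b$ is off the cycle, and that $a$ is off the cycle or equals $d_m$.

Let $\Omega=\{x:(x_a,x_b)\ne(1,1)\}$. As in Proposition 4.2, $\Omega$ is regular and all the sets $B_e$ are nowhere dense. It suffices to find one $Q\in\mathcal Q_\Omega$ and two families of kernels agreeing with it, whose products have masses below and above one. Indeed, these inequalities survive a small change of $Q$ that makes all arrows active, with the kernels in uncharged contexts kept fixed. A convex combination of the two families then has a product of mass one, and Lemma 2.3 applies.

Write $z=x_{d_m}$ and $y=\chi_{d_{m-1}}(x)$. For small $\theta,\varepsilon>0$, define $Q$ in four steps.

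1. The pair $(x_a,x_b)$ is uniform on its three allowed values. If $a\ne d_m$, then $z$ is uniform and independent of the pair, and we put $g(z)=2z-1$. If $a=d_m$, we put $g(1)=2$ and $g(0)=-1$. In both cases $g$ has mean zero.
2. Given these variables, $y$ has the distribution $\frac12(1+\theta y\,g(z))$.
3. For $i=m-1,\dots,1$, the variable $x_{d_{i-1}}$ is a copy of $x_{d_i}$, flipped independently with probability $\varepsilon^{m-i}$.
4. The remaining variables are uniform and independent of everything else.

We describe the kernels as $\varepsilon\to0$, and at the same time specify them in the uncharged contexts.

Let $1\le i<m$. If $x_{d_i}\ne x_{d_{i-1}}$, changing $x_{d_i}$ multiplies $Q(x)$ by at least a constant times $1/\varepsilon$. So in charged contexts the kernel of $d_i$ tends to the one that copies $x_{d_{i-1}}$. In uncharged contexts we let it copy exactly. Hence only configurations with $x_{d_0}=\dots=x_{d_{m-1}}$ contribute to the limiting mass. On these, the other kernels have the following limits.

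- For $c$ the limit is $\frac12(1+\sigma y\,g(z))$, with $\sigma=\theta$ in charged contexts. In uncharged contexts we use the same formula with $\sigma=s$, where $s=\pm1/4$.
- For $d_m$ it is $Q^{d_m}(z)(1+\theta y\,g(z))$, which we use in all contexts.
- For $b$ it is $Q^b(x_b)(1+\theta y\,\gamma(x_b))$. Here $\gamma=0$ unless $a=d_m$ and $b$ has a parent on the cycle. In that case $\gamma(x_b)$ is the conditional mean of $g$ given $x_b$, so $\gamma(1)=-1$.
- For $a\ne d_m$ it is $Q^a$. The remaining vertices get uniform kernels in all contexts.

Let $\mathsf E$ denote expectation under the product of the one-dimensional marginals on the set $\{a,b,d_m\}$. After summing over $y$, the limiting mass is
$$\mathsf E\big[1+\sigma\theta\,g(g+\gamma)+\theta^2g\gamma\big]=1+s\theta\,\mathsf E\big[\mathbf 1_{x_a=x_b=1}\,g(g+\gamma)\big]+O(\theta^2).$$
The last expectation is $1/9$ if $a\ne d_m$, and at least $2/9$ if $a=d_m$. Choose $\theta$ small and then $\varepsilon$ small. The two values of $s$ give the required families. □

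**Proposition 4.5.** If the core of $G$ has an immorality, then $G$ has an RF witness.

*Proof.* By Proposition 4.4, we may assume that there is no immorality at any vertex lying on a cycle. Take binary state spaces. Choose a path $c_0\to\dots\to c_k\to d$, with $k\ge0$ minimal, such that $c_0$ has nonadjacent parents $a,b$ and $d$ lies on a cycle $S$. Put $L=\{c_0,\dots,c_k\}$.

No vertex of $L$ lies on a cycle, and $a,b\notin L$. The vertex $c_0$ has no parent in $L$. For $i\ge1$, the only parent of $c_i$ in $L$ is $c_{i-1}$, and $a,b$ are not both parents of $c_i$.

The parents $c_k$ and $d^-$ of $d$ are adjacent, and an arrow $(d^-,c_k)$ would put $c_k$ on a cycle. So $c_k\in pa(d^-)$. Repeating this argument shows that $c_k$ is a parent of every vertex of $S$.

*Step 1: an acyclic starting point.* Let $H$ be the acyclic subgraph formed by the arrows that lie on no cycle. Let $Q_0$ be uniform on
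$$\Omega=\{x:\ x_a=x_b,\ x_v=0\text{ for all }v\in L\}.$$
Call a context *free* if $Q_0$ does not charge it. This means that it contains a one at a vertex of $L$, or unequal values at $a$ and $b$. Whether a context of $v$ is free depends only on the coordinates in $pa_H(v)$.

Define kernels $\psi^0_v$ over $H$ as follows. In nonfree contexts they agree with $Q_0$, so $\psi^0_v(1|\cdot)$ is $0$ for $v\in L$ and $1/2$ otherwise. In the free contexts, regarded as elements of $X_{pa_H(v)}$, let $\psi_v^0(1|\cdot)$ take pairwise distinct values in $(1/4,1/2)$.

The product $P_0=\prod_v\psi_v^0$ is a probability distribution. No parent of $v$ in $G$ is a descendant of $v$ in $H$. By the local Markov property over $H$, the kernels $\psi_v^0$, viewed over $G$, agree with $P_0$.

Say that $x$ has *level* $j$, $-1\le j\le k$, if $x_{c_i}=1$ exactly for $i\le j$. The support of $P_0$ contains all configurations of level $-1$, and those of any level with $x_a\ne x_b$.

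Let $E_1$ consist of the arrows $(u,v)$ such that $u\in L$, or $v\in L$, or $a,b\in pa(v)$. These arrows belong to $H$. Each of them is $P_0$-active, by the following comparisons, which start from a configuration with $x_a\ne x_b$.

- If $u=c_j$, compare the levels $j$ and $j-1$.
- If $u\notin L$ and $a,b\in pa(v)$, take level $-1$ and change $x_u$. This covers $v=c_0$.
- If $u\notin L$ and $v=c_i$ with $i\ge1$, take level $i-1$ and change $x_u$. If $u\in\{a,b\}$, change both $x_a$ and $x_b$.

Each time the two contexts of $v$ differ only at $u$ and the first is free, so the kernel values differ. By Lemma 2.3 and compactness, $P_0$ has an open neighbourhood $W\subset\mathbb R^X$ disjoint from all $M(G-e)$, $e\in E_1$.

*Step 2: changing the mass.* For $v\in S$, add $\tau s_v\mathbf 1_{x_{c_k}=1}\chi_{v^-}\chi_v$ to $\psi_v^0$. Here $0<\tau<1/4$, one of the $s_v$ equals a parameter $s\in[-1,1]$, and the others equal one. Only free contexts are affected, and the results are kernels over $G$. Their product has mass
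$$1+P_0^{c_k}(1)\,(2\tau)^{|S|}\,s. \tag{3}$$

To see this, let $C$ be the strongly connected component containing $S$. First sum out the vertices from which $C$ cannot be reached. Then sum over $x_C$, using that the kernels $\psi^0_v$, $v\in C$, depend on no parents in $C$. A term containing some but not all of the added summands vanishes: for some $v$ it contains the summand of $v$ but not that of $v^+$, and $\sum_{x_v}\chi_v=0$. The two remaining terms give (3).

Fix $\tau$ so small that the product lies in $W$ for all $s\in[-1,1]$.

*Step 3: the other arrows.* Let $(u,v)\notin E_1$. Then $u,v\notin L$, and $cl(v)$ does not contain both $a$ and $b$. So the coordinates in $cl(v)-L$ are unrestricted on $\Omega$, and the arrow is active on a dense open subset of $\mathcal Q_\Omega$.

Choose $Q\in\mathcal Q_\Omega$ close to $Q_0$ for which all these arrows are active. In the nonfree contexts, replace the kernels by the conditional distributions of $Q$. If $Q$ is close enough, the product stays in $W$ for all $s$, and its mass is below one at $s=-1$ and above one at $s=1$.

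For some $s$ the product is therefore an RF distribution. It is outside $M(G-e)$ for $e\in E_1$ by the choice of $W$, and for $e\notin E_1$ by Lemma 2.3. □

## 5. ARROW ERASURE AND CYCLE BREAKING

An acyclic graph admits cycle breaking trivially. It admits no erasure, by Lemma 3.3 with empty core and (A). The remaining graphs are treated in the main theorem.

**Theorem 5.1.** Let $G$ have a cycle, and let the state spaces be finite with at least two elements each. Consider the conditions

**(E)** the core is a binary circuit, or it is decomposable and has a dominated arrow;

**(C)** the core is a binary circuit, or it has neither an immorality nor a one-way cycle.

Then the following hold.

1. $G$ admits the erasure for RF if and only if (E) holds.
2. $G$ admits the erasure for CF if and only if $G$ is shielded and (E) holds. These two conditions are also necessary for the erasure for PF.
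3. $G$ admits cycle breaking for RF if and only if (C) holds.
4. $G$ admits cycle breaking for CF if and only if $G$ is shielded and (C) holds. The same is true for PF.

*Proof. Necessity.* Suppose that (E) fails. If the core is decomposable, Lemma 3.3 gives a witness that is RF and CF. If the core has no immorality and is not decomposable, Lemma 2.5 and Proposition 4.3 give such a witness. If the core has an immorality, Proposition 4.5 gives an RF witness. In this last case $G$ is not shielded, and whenever $G$ is not shielded, Proposition 4.2 gives a CF witness. Since CF implies PF, the necessity in 1 and 2 follows.

Cycle breaking implies the erasure. So for the necessity in 3 and 4, it remains to exclude a decomposable core with a one-way cycle. By Lemma 2.5, some set $S$ then induces a diamond, which is decomposable and has no dominated arrow.

On binary state spaces, take the distribution of Lemma 3.3 for $G[S]$ and multiply it by the uniform distribution on the other vertices. The resulting $Q$ is positive, $Z(Q)=1$, and all arrows of the diamond are active. Every acyclic subgraph omits one of these arrows. By Lemma 2.3, the RF and CF distribution $Q_G$ factorizes over no acyclic subgraph.

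*Sufficiency in 1 and 3.* Let $P$ be RF, and let $A$ be the vertex set of the core. Summing out the other vertices, children before parents, shows that $P^A$ is the product of the kernels of $A$. It suffices to refactorize $P^A$ and keep the other kernels.

For a binary circuit we use (B), and for a decomposable core with a dominated arrow we use Lemma 3.2.

Suppose that the core has neither an immorality nor a one-way cycle. Order it so that the one-way arrows point forward, and delete all backward arrows. The resulting graph is acyclic, has the same skeleton, and has no immorality. It is decomposable by Lemma 2.5, and $P^A$ is RF over it by Lemma 3.1.

*Sufficiency in 2 and 4.* Let $G$ be shielded, so that it has no immorality. If the core is decomposable, then so is $G$ by Lemma 2.5, and Lemma 3.2 erases a dominated arrow. If there is no one-way cycle, the preceding paragraph applies to all of $G$ and to every PF distribution. We then conclude by (A).

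Finally, let the core be a binary circuit, and let $P$ be PF via distributions $Q_v$. We claim that $P$ is RF. Let $\psi_v$ equal $Q_v/Q_v^{pa(v)}$ in the contexts where the denominator is positive, and the one-dimensional marginal $Q_v^v$ in the others. We must show that $\prod_v\psi_v(x)=0$ whenever a denominator vanishes at $x$.

If this happens at a vertex $v$ of the circuit, projectivity gives $Q_{v^-}^{v^-}(x_{v^-})=0$. Then $\psi_{v^-}$ vanishes at $x$ under either part of its definition.

Otherwise, order the vertices with the circuit first and every other vertex after its parents. Let $v$ be the first vertex with a vanishing denominator. The nonempty set $pa(v)$ has a head $w$, which precedes $v$. Since $pa(v)\subset cl(w)$, projectivity gives $Q_w(x_{cl(w)})=0$. So $\psi_w$ vanishes at $x$, and the claim is proved.

By part 3, $P$ is RF over an acyclic subgraph. By (A), it is also CF and PF over that subgraph. □

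**Example 5.2.** The following are immediate from Theorem 5.1.

(i) A circuit of length at least three with even one nonbinary state space admits no erasure for RF, PF or CF. Example 4.4 of [10] shows only that a particular factorization can have no trivial kernel; its distribution does factorize over a path.

(ii) Add to a binary circuit of length three a common child of its vertices. The graph admits the erasure for RF, but not for PF or CF.

(iii) Add a common parent instead. By [10, Lemma 4.6], this graph admits the erasure for MF under binarity. It does not admit it for any of the other three kinds.

(iv) The disjoint union of a diamond and a circuit of length two admits the erasure for RF and CF, but not cycle breaking.

For MF, the binarity assumption over circuits can be relaxed at exactly one vertex. For length three, this settles the question about two binary state spaces raised in [10, Example 4.5].

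**Proposition 5.3.** A circuit of length $n\ge3$ admits the erasure for MF if and only if at most one of its state spaces has more than two elements.

*Proof.* Let the circuit be $1\to\dots\to n\to1$, let $P$ be MF, and let $X_1,\dots,X_{n-1}$ be binary. Discard the states of zero probability. Let $M_v$ be the matrix of $P(x_v|x_{v^-})$, with rows indexed by $x_{v^-}$. Let $N_v$ arise from $M_v$ by subtracting $P^v$ from every row. If some $N_v$ is zero, the arrow $(v^-,v)$ can be erased. Suppose that none is.

The rows of $N_v$ sum to zero, and $P^{v^-}N_v=0$. Hence, marginalizing $P=\prod_vM_v$ gives
$$P^{\{n-1,n\}}(y,z)=M_n(y,z)\big[P^{n-1}(y)+(N_1\cdots N_{n-1})(z,y)\big]. \tag{4}$$
So $(N_1\cdots N_{n-1})(z,y)=0$ whenever $M_n(y,z)>0$. Each row of this product has two entries summing to zero, and one of them vanishes. Thus the product is zero.

However, some row of $N_1$ is a nonzero multiple of $(1,-1)$. Also $(1,-1)N_v$ is a nonzero multiple of $(1,-1)$ for $1<v<n$. This is a contradiction.

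Conversely, suppose that two vertices have at least three states. By Lemma 2.3, it suffices to find an MF distribution under which all consecutive pairs are dependent. Replacing a binary vertex by a chain of identical copies preserves these properties. So only two cases are needed.

For consecutive ternary vertices and $n=3$, take the uniform distribution on $\{000,101,211,220\}$, which is [10, Example 4.5].

For $n=4$ and ternary vertices $1,3$, let $\alpha=(1,-1,0)$ and $\beta=(1,1,-2)$. Define
$$M_v=\tfrac13\big(1+\tfrac14\chi_{v^-}\,\alpha(x_v)\big)\quad(v=1,3),\qquad M_v=\tfrac12\big(1+\tfrac14\beta(x_{v^-})\,\chi_v\big)\quad(v=2,4).$$
These kernels map uniform distributions to uniform ones. Let $N_v$ be $M_v$ minus the uniform kernel. Since $\alpha$ and $\beta$ are orthogonal, $N_1N_2=0$ and $N_3N_4=0$. So every product of three consecutive matrices $N_v$ vanishes. The computation (4), applied to each arrow, shows that $\prod_vM_v$ is a probability distribution with the conditional distributions $M_v$. □

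The loss of mass used in Proposition 4.2 also decides the implications MF $\Rightarrow$ RF, CF $\Rightarrow$ RF and PF $\Rightarrow$ RF, left open in [10]. All three fail.

**Example 5.4.** (MF $\not\Rightarrow$ RF) Take the arrows $(1,2)$, $(2,1)$, $(2,4)$ and $(3,4)$, and let $P$ be uniform on $\{0000,1110\}$. The product
$$P(x_1|x_2)\,P(x_2|x_1)\,P^3(x_3)\,P(x_4|x_2,x_3)$$
equals $1/2$ at these two points and vanishes elsewhere. So $P$ is MF. If $P$ were RF, summing out $x_4$ would make $x_3$ independent of $(x_1,x_2)$, which it is not. According to [10, Section 5], no such example exists on three vertices.

## 6. CONCLUSION

The graphs admitting the erasure are now known for RF and CF. Those admitting cycle breaking are known for RF, PF and CF. Cardinalities enter these answers only when the core is a circuit of length at least three.

Two parts of the problem of [10] remain open. For PF, Theorem 5.1 decides the erasure except for decomposable graphs that have both a dominated arrow and a one-way cycle. For MF we have decided it over circuits, and Example 5.2(iii) shows that the general answer differs from those for the other kinds.
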